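\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eig}{\operatorname{eig}}

\begin{document}

\title{Exact Structural Controllability of Sparse\\ Polynomial Ensembles Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen showed that a sparsity pattern admits a uniformly controllable linear ensemble over an interval if and only if it is accessible and its state-nodes are covered by disjoint cycles. Uniform controllability is an approximate property. We ask which patterns admit an ensemble, polynomial in the parameter, that reaches every polynomial profile from zero \emph{exactly} in discrete time. We prove that no algorithm answers this question. This holds even for single-input patterns whose state-nodes are strongly connected and have a unique cover by disjoint cycles, consisting of two cycles. With one cycle, the answer is always yes. We also settle two restricted versions of the single-input problem. If the entries of the state matrix must have nonnegative coefficients, an accessible pattern qualifies if and only if its state-nodes lie on one Hamiltonian cycle. If the degrees of all entries are bounded by a fixed $d\geq 1$, the problem is complete for the existential theory of the reals.
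\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns sparsity patterns that allow a continuum of linear systems to be steered without error. We first describe the problem, and then discuss its motivation and its relation to earlier work.

Let $\Sigma=[0,1]$, and consider the discrete-time ensemble
\begin{equation}\label{eq:sys}
x(t+1,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad x(0,\sigma)=0,\qquad \sigma\in\Sigma,
\end{equation}
where $x(t,\sigma)\in\R^n$ and the input $u(t)\in\R^m$ does not depend on $\sigma$. The profiles $\sigma\mapsto x(t,\sigma)$ that can be reached form the real span of the columns of $A^kB$, for $k\ge0$. Uniform controllability of the continuous-time ensemble with the same pair $(A,B)$ amounts to this span being dense among the continuous profiles~\cite{triggiani}. Chen~\cite{chen} determined the sparsity patterns for which the span can be made dense. The digraph of the pattern must be accessible, and its state-nodes must admit a Hamiltonian decomposition. Under these conditions, one can even choose $A$ affine in $\sigma$ and $B$ constant.

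The span has countable dimension, so it never contains all continuous profiles. It can, however, contain all polynomial ones. This happens in the basic example $A(\sigma)=\sigma$, $B(\sigma)=1$, where the input sequence lists the coefficients of the target. It also happens for a driven cycle that carries $\sigma$ on the edge entering the driven node and $1$ on the other edges. We call a polynomial pair with this property \emph{exact}, and we ask which patterns admit an exact pair.

There are two reasons for the question. First, an approximately controllable ensemble may need longer and longer input sequences as the tolerance shrinks, whereas an exact one needs a single finite sequence for each polynomial target. Second, exactness governs the speed of approximation. We show in the Appendix that a single-input polynomial pair approximates every polynomial profile faster than geometrically only if it is exact.

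Since Lin's work~\cite{lin}, structural controllability problems have typically been solved by a graphical test. For ensembles, such tests are known for uniform controllability~\cite{chen}, for averaged controllability~\cite{gc,cg,ncg}, and for finite ensembles of switched systems~\cite{yin}. Other existence problems for patterns, such as sparse realization~\cite{du}, lead to finitely many polynomial conditions on real unknowns, and such conditions are decidable~\cite{tarski}. Undecidable problems are also known in control theory, for instance for nonlinear systems~\cite{bt} and for linear systems with constrained inputs~\cite{fijalkow}. In those problems, the instance includes the numerical data of a system. To our knowledge, exactness has not been studied for sparsity patterns, and no structural controllability property has previously been shown to be undecidable.

Our main contribution is Theorem~\ref{thm:main}: it is undecidable whether a digraph admits an exact pair. The instance contains no numerical data, there is one input, and the Hamiltonian decomposition is unique and has two cycles. Thus Chen's criterion has no exact counterpart that an algorithm can check. Theorem~\ref{thm:graph} gives a necessary and a sufficient graphical condition for any number of inputs. Together with Theorem~\ref{thm:degree}, it also yields the following picture for single-input patterns:
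\begin{center}
\begin{tabular}{l|l}
The pattern is required to admit & The decision problem is\\ \hline
a uniformly controllable pair & in P, by \cite{chen}\\
an exact pair, with nonnegative coefficients in $A$ & NP-complete\\
an exact pair of degree at most $d$, for fixed $d\ge1$ & $\exists\R$-complete\\
an exact pair & undecidable
\end{tabular}
\end{center}

Two earlier ideas enter the proof. Dirr and Sch\"onlein~\cite{ds} gave a sufficient condition for uniform controllability in which only the constant term of the characteristic polynomial depends on the parameter. Exactness forces a special case of that form. Denef~\cite{denef} proved that Diophantine equations over $\R[\sigma]$ are undecidable, and we use his Pell equation. Our task is to encode such equations by zeros alone. The difficulty is that a pattern cannot prescribe the value of any free entry, and exactness only says that certain polynomials are constant, without saying which constants they are.

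Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:results} formulates the problem and states the results, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:concl} concludes. The Appendix treats rates of approximation.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.} We identify a polynomial in $\R[\sigma]$ with the function it defines on $\Sigma$, and set $\deg 0=-\infty$. For $q\in\R[\sigma]$, let
$$q^\flat:=\frac{q-q(0)}{\sigma}.$$
The map $q\mapsto q^\flat$ is linear and its kernel is $\R$. We have $\deg q^\flat<\deg q$ for $q\ne0$, and
\begin{equation}\label{eq:flat}
(pq)^\flat=p^\flat q+p(0)\,q^\flat .
\end{equation}
For an $n\times n$ matrix $A$ and a vector $b$, we write $C(A,b):=[b,Ab,\ldots,A^{n-1}b]$. Throughout, $n\geq1$.

\subsection{Basic Notions from Graph Theory}

We follow the conventions of~\cite{chen}. A digraph $G\in\mathcal G_{n,m}$ has state-nodes $\alpha_1,\ldots,\alpha_n$ and control-nodes $\beta_1,\ldots,\beta_m$, and no edge enters a control-node. Self-arcs are allowed and count as cycles. A pair $(A,B)$ is \emph{compliant} with $G$ if $a_{ij}=0$ unless $\alpha_j\alpha_i$ is an edge, and $b_{ij}=0$ unless $\beta_j\alpha_i$ is an edge. Entries that correspond to edges may also vanish.

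The subgraph induced by the state-nodes is always denoted by $H$. A \emph{Hamiltonian decomposition} of $H$ is a family of node-disjoint cycles covering its nodes. If the family has one member, that member is a \emph{Hamiltonian cycle}. The digraph $G$ is \emph{accessible} if every state-node can be reached by a path from a control-node. It satisfies \emph{condition-A} if it is accessible and $H$ has a Hamiltonian decomposition.

The \emph{weight} of a walk in $H$ is the product of the entries of $A$ along it. The trace of $A^k$ is the sum of the weights of the closed walks of length $k$. Expanding the determinant over permutations gives the classical formula
\begin{equation}\label{eq:cycles}
\det(I-zA)=\sum_{\mathcal F}\ \prod_{K\in\mathcal F}\big(-\operatorname{wt}(K)\,z^{|K|}\big).
\end{equation}
Here $\mathcal F$ ranges over the families of node-disjoint cycles of $H$, including the empty family, and $\operatorname{wt}(K)$ and $|K|$ are the weight and the length of $K$.

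\subsection{Decision Problems for Polynomial Equations}\label{ssec:decision}

An \emph{arithmetic system} is a finite list of equations of the forms $v=1$, $u+v=w$, and $uv=w$. Any system of polynomial equations with integer coefficients can be written in this form by naming intermediate results. We use three known facts.
\begin{enumerate}
\item The problem of deciding whether a polynomial $Q\in\Z[t_1,\ldots,t_k]$ has a zero in $\Z^k$, with $k$ part of the input, is many-one equivalent to the halting problem~\cite{mat}.
\item Existential sentences about real numbers, built from polynomial equations and inequalities with integer coefficients, are decidable~\cite{tarski}. The class $\exists\R$ consists of the problems that reduce to this one in polynomial time. It contains NP.
\item Real solvability of systems of quadratic equations with integer coefficients is $\exists\R$-complete~\cite{ss}. Hence so is real solvability of arithmetic systems.
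\end{enumerate}

\section{Problem Formulation and Main Results}\label{sec:results}

\subsection{Exact Pairs and Structurally Exact Digraphs}

Let $\mathcal R_k(A,B)$ be the real span of the columns of $B,AB,\ldots,A^{k-1}B$. It is the set of profiles that system~\eqref{eq:sys} reaches in $k$ steps. Let $\mathcal R(A,B):=\bigcup_k\mathcal R_k(A,B)$.

\begin{definition}
A pair $(A,B)\in\R[\sigma]^{n\times n}\times\R[\sigma]^{n\times m}$ is \textbf{exact} if $\mathcal R(A,B)=\R[\sigma]^n$. A digraph is \textbf{structurally exact} if some exact pair is compliant with it.
\end{definition}

Allowing continuous pairs in this definition would change nothing. If $\mathcal R(A,B)=\R[\sigma]^n$, then this space contains the columns of $B$ and is invariant under $A$, so both matrices are polynomial.

By the Weierstrass theorem, an exact pair has a dense span and is therefore uniformly controllable. By~\cite{chen}, a digraph admits a uniformly controllable pair if and only if it satisfies condition-A.

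\subsection{Graphical Conditions}

\begin{theorem}\label{thm:graph}
Let $G\in\mathcal G_{n,m}$.
\begin{enumerate}
\item If $G$ is structurally exact, then it satisfies condition-A. Moreover, one can assign distinct control-nodes to the strong components of $H$ so that each component is reached by a path from its control-node.
\item Suppose that one can assign distinct control-nodes to the cycles of a Hamiltonian decomposition of $H$ so that each cycle receives an edge from its control-node. Then $G$ admits an exact pair with entries in $\{0,1,\sigma\}$.
\item Let $m=1$. Then $G$ admits an exact pair in which all entries of $A$ have nonnegative coefficients if and only if $G$ is accessible and $H$ has a Hamiltonian cycle.
\end{enumerate}
\end{theorem}

The condition in item~3 is NP-complete~\cite{karp}. The theorem also settles the minimal digraphs of~\cite{chen}. When weakly connected, such a digraph has one control-node, and the strong components of $H$ are cycles. By items~1 and~2, it is structurally exact if and only if it has just one cycle. In general, however, the condition in item~1 is not sufficient, and the one in item~2 is not necessary.

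\begin{example}
Let $G$ consist of the path $\beta\alpha_1\alpha_2\alpha_3\alpha_4$ and the edges $\alpha_2\alpha_1$, $\alpha_4\alpha_3$, $\alpha_3\alpha_1$. It satisfies the conditions in item~1. By~\eqref{eq:cycles}, every compliant polynomial matrix has
$$\det(I-zA)=(1+xz^2)(1+yz^2)+sz^3$$
for some $x,y,s\in\R[\sigma]$. By Prop.~\ref{prop:criterion} below, exactness requires $x+y\in\R$ and $\deg(xy)=1$, which is impossible. On the other hand, the pair
$$A=\begin{bmatrix}0&-\sigma&0\\1&0&\sigma\\0&1&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\0\end{bmatrix}$$
has $\det C(A,b)=1$ and $\det(\lambda I-A)=\lambda^3+\lambda^2+\sigma$. It is exact by the same proposition, although its state-nodes have no Hamiltonian cycle. The reason is that the weights of the two $2$-cycles cancel.
\end{example}

\subsection{Undecidability and Bounded Degrees}

We now show that cancellations of this kind can encode any Diophantine equation.

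\begin{definition}
Let $\mathcal D$ be the class of digraphs with the following properties:
\begin{enumerate}
\item There is one control-node, and it has exactly one outgoing edge.
\item The subgraph $H$ is strongly connected.
\item The subgraph $H$ has exactly one Hamiltonian decomposition, which consists of two cycles.
\end{enumerate}
\end{definition}

Every digraph in $\mathcal D$ satisfies the necessary conditions in item~1 of Theorem~\ref{thm:graph}. In particular, it admits a uniformly controllable pair. If the decomposition had one cycle instead of two, the digraph would be structurally exact.

\begin{theorem}\label{thm:main}
From any $Q\in\Z[t_1,\ldots,t_k]$, one can compute a digraph $G_Q\in\mathcal D$ that is structurally exact if and only if $Q$ has a zero in $\Z^k$. Consequently, structural exactness is undecidable, even within $\mathcal D$. For single-input digraphs, it is many-one equivalent to the halting problem.
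\end{theorem}

The \emph{degree} of a pair is the largest degree of its entries. Degree one is the case of affine dependence on the parameter.

\begin{theorem}\label{thm:degree}
For each fixed $d\ge1$, it is $\exists\R$-complete to decide whether a single-input digraph admits an exact pair of degree at most $d$. Hardness holds already within $\mathcal D$. Moreover, there is no computable function $\delta$ such that every structurally exact $G\in\mathcal D$ with $n$ state-nodes admits an exact pair of degree at most $\delta(n)$.
\end{theorem}

\section{Analysis and Proofs of Main Results}\label{sec:analysis}

The argument has four parts:
\begin{enumerate}
\item In Section~\ref{ssec:criterion}, we characterize exact single-input pairs and prove Theorem~\ref{thm:graph}.
\item In Section~\ref{ssec:hess}, we construct digraphs in $\mathcal D$ for which exactness is a condition on the product of two sparse polynomials.
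\item In Section~\ref{ssec:basic}, we show that multiplication in $\R[\sigma]$ can be recovered from a weaker operation, which tolerates unknown constants.
\item In Section~\ref{ssec:encode}, we encode the weaker operation in a product of sparse polynomials.
\end{enumerate}

\subsection{A Criterion for Exactness}\label{ssec:criterion}

\begin{proposition}\label{prop:criterion}
A single-input polynomial pair $(A,b)$ is exact if and only if the following hold:
\begin{enumerate}
\item[E1.] $\det C(A,b)$ is a nonzero constant.
\item[E2.] $\det(\lambda I-A)=f(\lambda)+c\sigma$ for some $f\in\R[\lambda]$ and some real $c\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume E1 and E2. By E1, every polynomial profile has the form $\sum_{k<n}g_k(\sigma)A^kb$ with $g_k\in\R[\sigma]$. By E2 and the Cayley--Hamilton theorem, $\sigma I=-f(A)/c$. Substituting this identity shows that the profile belongs to $\mathcal R(A,b)$.

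Conversely, let $(A,b)$ be exact. By the Cayley--Hamilton theorem, the columns of $C(A,b)$ generate $\R[\sigma]^n$ over $\R[\sigma]$. Thus $C(A,b)$ has a polynomial inverse, and E1 holds.

Choose $g\in\R[\lambda]$ with $g(A)b=\sigma b$. Multiplying by powers of $A$ and using E1, we obtain $g(A)=\sigma I$. The map $p\mapsto p(A)b$ from $\R[\lambda]$ to $\R[\sigma]^n$ is onto. Its kernel is an ideal of infinite codimension, hence zero. This isomorphism carries multiplication by $g$ to multiplication by $\sigma$, so
$$\deg g=\dim\big(\R[\lambda]/g\R[\lambda]\big)=\dim\big(\R[\sigma]^n/\sigma\R[\sigma]^n\big)=n.$$
By E1, the characteristic polynomial of $A$ is its minimal polynomial over $\R(\sigma)$. It therefore divides $g(\lambda)-\sigma$. Both have degree $n$ in $\lambda$, and both have real leading coefficients. This gives E2.
\end{proof}

By Newton's identities, E2 is equivalent to
\begin{equation}\label{eq:trace}
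\tr A^k\in\R\quad\text{for }1\le k<n,\qquad \deg\tr A^n=1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\emph{Item 1.} Condition-A follows from~\cite{chen}, as noted above. For the assignment, we verify Hall's condition. Let $(A,B)$ be exact and compliant, and take any $k$ strong components of $H$. Let $U$ consist of their nodes and of all state-nodes that have a path to them. Let $m'$ be the number of control-nodes with an edge into $U$. Each of these has a path to one of the $k$ components, so it suffices to show that $m'\ge k$.

No edge enters $U$ from another state-node, so the coordinates in $U$ form a subsystem. Regard $\R[\sigma]^U$ as an $\R[\lambda]$-module, with $\lambda$ acting as the principal submatrix $A_U$. By exactness, this module is generated by $m'$ elements. After relabeling, $A_U$ is block triangular with at least $k$ diagonal blocks. The module thus has a filtration with at least $k$ successive quotients of infinite real dimension. These quotients are finitely generated, and a finitely generated torsion module over $\R[\lambda]$ has finite real dimension. Hence each has rank at least one. Since rank is additive, $k\le m'$.

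\emph{Item 2.} For each cycle, put weight $1$ on one edge from its control-node. Put weight $\sigma$ on the cycle edge entering the driven node, and weight $1$ on the remaining cycle edges. Set all other entries to zero. The system splits into single-input blocks with separate inputs. A block $(A',b')$ of size $\ell$ has $C(A',b')=I$, after relabeling, and $(A')^\ell=\sigma I$. So every block is exact.

\emph{Item 3.} Sufficiency follows from item~2, and accessibility is necessary by item~1. Let $(A,b)$ be exact, with nonnegative coefficients in $A$. By~\eqref{eq:trace}, some closed walk has nonconstant weight. This weight is a product of weights of cycles, so some cycle, say of length $k$, has nonconstant weight. As no cancellation can occur, $\tr A^k$ is nonconstant. By~\eqref{eq:trace}, $k=n$.
\end{proof}

\subsection{Digraphs That Multiply Two Polynomials}\label{ssec:hess}

\begin{definition}
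A \textbf{product problem} is a triple $(X,Y,T)$. Here $X,Y\subset\{3,4,\ldots\}$ are finite and nonempty, and $T\subseteq\{3,\ldots,n-1\}$, where $n_1:=\max X$, $n_2:=\max Y$, and $n:=n_1+n_2$. A \textbf{solution} consists of polynomials $x_i,y_j\in\R[\sigma]$ such that the coefficients of
\begin{equation}\label{eq:product}
\sum_{k=0}^n\pi_kz^k:=\Big(1+\sum_{i\in X}x_iz^i\Big)\Big(1+\sum_{j\in Y}y_jz^j\Big)
\end{equation}
satisfy $\pi_k\in\R$ for all $k\in T$, and $\deg\pi_n=1$. The solution is \textbf{affine} if every $x_i$ has degree at most one and every $y_j$ is constant.
\end{definition}

\begin{proposition}\label{prop:hess}
From a product problem, one can construct in time polynomial in $n$ a digraph $G\in\mathcal D$ that is structurally exact if and only if the problem has a solution. If the problem has an affine solution, then $G$ admits an exact pair of degree one.
\end{proposition}

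The pattern is of Hessenberg type, like the companion patterns studied in~\cite{eastman}.

\begin{proof}
Start with the path $\beta\alpha_1\cdots\alpha_n$. To \emph{close} an interval $\{i,\ldots,j\}$ means to add the edge $\alpha_j\alpha_i$. Let $S:=\{2,\ldots,n-1\}\setminus T$. We close the following subintervals of $\{1,\ldots,n\}$:
\begin{enumerate}
\item for each $i\in X$, the interval with $i$ elements that ends at $n_1$;
\item for each $j\in Y$, the interval with $j$ elements that begins at $n_1+1$;
\item for each $k\in S$, one interval with $k$ elements that contains both $n_1$ and $n_1+1$.
\end{enumerate}

Follow any cycle from its lowest node. It moves up the path until it takes a backward edge, which must return to the starting node. Thus the cycles of $H$ correspond to the intervals we have closed. Two cycles are disjoint if and only if one is of the first kind and the other is of the second kind. Since $n\notin S$, the only Hamiltonian decomposition is given by $\{1,\ldots,n_1\}$ and $\{n_1+1,\ldots,n\}$. Since $2\in S$, these two cycles are joined in both directions. Hence $G\in\mathcal D$.

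Let $A$ be a compliant polynomial matrix, and let $-x_i$, $-y_j$, $-s_k$ be the weights of the cycles of the three kinds. By~\eqref{eq:cycles},
\begin{equation}\label{eq:det}
\det(I-zA)=\sum_{k=0}^n\pi_kz^k+\sum_{k\in S}s_kz^k .
\end{equation}
Item E2 says that the coefficients of $z,\ldots,z^{n-1}$ in~\eqref{eq:det} are constant and that the coefficient of $z^n$ has degree one. So if $(A,b)$ is exact, then $(x_i,y_j)$ is a solution.

Conversely, take a solution and set $s_k:=-\pi_k$ for $k\in S$. Put weight $1$ on each edge of the path, and weights $-x_i$, $-y_j$, $-s_k$ on the backward edges. Then $C(A,b)$ is upper triangular with unit diagonal, so E1 holds. Since $\pi_1=0$, E2 follows from~\eqref{eq:det}. If the solution is affine, all entries have degree at most one.
\end{proof}

\subsection{Arithmetic with Unknown Constants}\label{ssec:basic}

The constraints of a product problem have the form $\pi_k^\flat=0$. In view of~\eqref{eq:flat}, they yield multiplication only up to an error term. For $p,q,w\in\R[\sigma]$, we write
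$$M(p,q,w)\quad\text{if}\quad w=pq+c\,q^\flat\ \text{ for some }c\in\R.$$

\begin{definition}
A \textbf{basic system} has finitely many unknowns in $\R[\sigma]$. One unknown $v_0$ is required to equal $1$. There are finitely many other constraints, each of the form $u+v+w=0$ or $M(p,q,w)$. An unknown may occur more than once in a constraint.
\end{definition}

\begin{proposition}\label{prop:basic}
The following hold:
\begin{enumerate}
\item From an arithmetic system, one can construct in polynomial time a basic system. It has a solution in constants if the arithmetic system has a real solution, and it has no solution otherwise.
\item From $Q\in\Z[t_1,\ldots,t_k]$, one can compute a basic system that is solvable if and only if $Q$ has a zero in $\Z^k$.
\end{enumerate}
\end{proposition}

We need two lemmas. The first removes the error term by computing $w^2$ in two ways.

\begin{lemma}\label{lem:mult}
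Let $p,q,w\in\R[\sigma]$. Then $w=pq$ if and only if there are $u,v\in\R[\sigma]$ such that
$$M(p,q,w),\qquad M(w,q,u),\qquad M(u,p,v),\qquad M(w,w,v).$$
\end{lemma}

\begin{proof}
If $w=pq$, take $u=wq$ and $v=w^2$. Conversely, suppose that
$$w=pq+\epsilon_0,\qquad u=wq+\epsilon_1,\qquad v=up+\epsilon_2=w^2+\epsilon_3,$$
with $\epsilon_0,\epsilon_1\in\R q^\flat$, $\epsilon_2\in\R p^\flat$, and $\epsilon_3\in\R w^\flat$. If $q=0$, then $\epsilon_0=0$. If $p=0$, then $w^2=-\epsilon_3$, and comparing degrees gives $w=0$. In both cases, $w=pq$. Otherwise, $\deg w=\deg p+\deg q$. Eliminating $u$ and $v$ gives
$$w\epsilon_0=p\epsilon_1+\epsilon_2-\epsilon_3.$$
Each term on the right has degree less than $\deg w$. Hence $\epsilon_0=0$.
\end{proof}

The second lemma is from Denef~\cite{denef}. We include a proof for completeness.

\begin{lemma}\label{lem:pell}
As $(f,g)$ ranges over the solutions of $f^2-(\sigma^2-1)g^2=1$ in $\R[\sigma]$, the set of values $g(1)$ is exactly $\Z$.
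\end{lemma}

\begin{proof}
For $N\ge0$, write $(\sigma+\sqrt{\sigma^2-1})^N=f+g\sqrt{\sigma^2-1}$. Then $(f,\pm g)$ are solutions, and $g(1)=N$.

Conversely, take a solution with $g\ne0$, and let $N:=\deg f$. Then $\deg g=N-1$, and the leading coefficients of $f$ and $g$ agree up to sign. Differentiation gives $ff'=g\,(\sigma g+(\sigma^2-1)g')$. Since $f$ and $g$ are coprime, $g$ divides $f'$, and so $f'=\pm Ng$. Thus $\pm Nf=\sigma g+(\sigma^2-1)g'$. As $f(1)=\pm1$, we obtain $g(1)=\pm N$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:basic}]
The constraint $u+u+u=0$ defines $0$. With $0$ available, constraints of the form $u+v+w=0$ define negation, equality, and addition. Lemma~\ref{lem:mult} defines multiplication. Each equation of an arithmetic system, read over $\R[\sigma]$, can therefore be replaced by a bounded number of basic constraints with auxiliary unknowns. A real solution of the arithmetic system extends to a solution in constants. Conversely, any solution over $\R[\sigma]$ gives a real solution of the arithmetic system by evaluation at $0$. This proves item~1.

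For item~2, note that $M(0,\tau,1)$ holds if and only if $\tau^\flat$ is a nonzero constant, i.e., $\deg\tau=1$. A basic system can thus express the conditions
$$\deg\tau=1,\qquad f_i^2-(\tau^2-1)g_i^2=1\quad(1\le i\le k),\qquad Q(g_1,\ldots,g_k)=(\tau-1)h$$
on unknowns $\tau,f_i,g_i,h$. Invertible affine substitutions of $\sigma$ preserve these conditions, so they are solvable if and only if they are solvable with $\tau=\sigma$. In that case, $h$ exists if and only if $Q(g_1(1),\ldots,g_k(1))=0$. Lemma~\ref{lem:pell} completes the proof.
\end{proof}

\subsection{Encoding a Basic System in a Product}\label{ssec:encode}

\begin{proposition}\label{prop:encode}
From a basic system, one can construct in polynomial time a product problem, with $n$ polynomially bounded, that is solvable if and only if the basic system is. If the basic system has a solution in constants, then the product problem has an affine solution.
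\end{proposition}

We use one gadget for each constraint, as is customary in universality proofs~\cite{shor}. We first work with exponents in a lattice, and then pass to integer exponents by a Kronecker substitution.

\medskip\noindent\emph{An auxiliary graph.}
We build a simple undirected graph $\Gamma$ on a vertex set $\{1,\ldots,r\}$. Some edges are labeled by unknowns, and some triples of vertices are \emph{selected}. Three vertices are reserved, and receive the numbers $1$, $r-1$, and $r$ once the construction is finished. Vertex $1$ remains isolated. The edge $\{r-1,r\}$ is labeled $v_0$. The rest of $\Gamma$ is built as follows.
\begin{enumerate}
\item For each constraint $u+v+w=0$, add a triangle on three new vertices, label its edges $u,v,w$, and select its vertex set.
\item For each constraint $M(p,q,w)$, add three new vertices $i,j,k$. Add the edges $\{r,j\}$, $\{i,r-1\}$, $\{i,j\}$, with labels $p$, $q$, $w$, respectively. The vertex $k$ remains isolated and is called a \emph{marker}. Select $\{i,r-1,k\}$ and $\{i,j,k\}$. We call $(i,j,k)$ a \emph{gadget}.
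\item For every two distinct edges with the same label, write them as $\{\ell_1,\ell_2\}$ and $\{\ell_5,\ell_6\}$ with $\ell_2\ne\ell_5$. Add new vertices $\ell_3,\ell_4$ and the unlabeled path $\ell_2\ell_3\ell_4\ell_5$, called a \emph{wire}. Select the four triples $\{\ell_a,\ell_{a+1},\ell_{a+2}\}$, for $a=1,\ldots,4$.
\end{enumerate}
The vertices $\ell_3$ and $\ell_4$ have no neighbors outside their wire. Hence each triple in item~3 contains exactly two edges of $\Gamma$.

\medskip\noindent\emph{Two Laurent polynomials.}
Let $e_1,\ldots,e_r,e_*$ be the standard basis of $\Z^{r+1}$. Set $e_0:=0$ and $\omega:=e_*-e_1-e_{r-1}-e_r$. Writing $z^\gamma$ for the monomial with exponent $\gamma\in\Z^{r+1}$, define
\begin{align*}
\Phi&:=1+\xi z^{e_*}+\sum_{i=2}^r\eta_i\,z^{e_*+e_{i-1}-e_i}+\sum_{\text{edges }\{i,j\}}x_{ij}\,z^{\omega+e_i+e_j},\\
\Psi&:=1+\sum_{i=1}^ry_i\,z^{e_i}+\sum_{\text{gadgets }(i,j,k)}\mu_k\,z^{e_i+e_k-e_r}.
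\end{align*}
The coefficients $\xi,\eta_i,x_{ij},y_i,\mu_k$ are unknowns in $\R[\sigma]$. Within each of $\Phi$ and $\Psi$, the displayed exponents are distinct. We set $x_{ji}:=x_{ij}$, and $x_{ij}:=0$ if $\{i,j\}$ is not an edge. We also set $y_0:=1$ and $\eta_1:=x_{r-1,r}$.

The \emph{targets} are the exponents $e_i$ and $e_*+e_{i-1}$, for $1\le i\le r$, together with $\omega+e_i+e_j+e_k$ for each selected triple $\{i,j,k\}$.

\begin{lemma}\label{lem:coeff}
The coefficients of $\Phi\Psi$ at the targets are as follows:
\begin{enumerate}
\item[(a)] At $e_i$, the coefficient is $y_i$.
\item[(b)] At $e_*+e_{i-1}$, it is $\xi y_{i-1}+\eta_iy_i$.
\item[(c)] For a selected triple $\{i,j,k\}$ with no marker, it is $x_{ij}y_k+x_{ik}y_j+x_{jk}y_i$.
\item[(d)] For the two triples of a gadget $(i,j,k)$, the coefficients are
$$\eta_1\mu_k+x_{i,r-1}\,y_k\qquad\text{and}\qquad x_{rj}\,\mu_k+x_{ij}\,y_k.$$
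\end{enumerate}
\end{lemma}

\begin{proof}
We find all ways of writing a target as $\gamma+\gamma'$, with $\gamma$ an exponent of $\Phi$ and $\gamma'$ an exponent of $\Psi$. The $e_*$-coordinate is $1$ for every nonzero $\gamma$, and $0$ for every $\gamma'$. This proves~(a) and shows that $\gamma\neq0$ in the other cases.

For (b), there are three possibilities.
\begin{itemize}
\item If $\gamma=e_*$, then $\gamma'=e_{i-1}$. This gives $\xi y_{i-1}$.
\item If $\gamma=e_*+e_{j-1}-e_j$ with $j\ge2$, then $\gamma'=e_{i-1}+e_j-e_{j-1}$. Its $r$th coordinate is nonnegative, so it is not the exponent of any $\mu_k$. Thus all its coordinates are nonnegative, which forces $j=i$. This gives $\eta_iy_i$ for $i\ge2$.
\item If $\gamma=\omega+e_j+e_k$ for an edge $\{j,k\}$, then the first coordinate of $\gamma$ is $-1$. The only exponent of $\Psi$ with positive first coordinate is $e_1$. Hence $\gamma'=e_1$ and $e_j+e_k-e_{r-1}-e_r=e_{i-1}$. Summing the coordinates gives $i=1$, and then $\{j,k\}=\{r-1,r\}$. This gives $\eta_1y_1$.
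\end{itemize}

In (c) and (d), the target has first coordinate $-1$. The only exponents of $\Phi$ or $\Psi$ with negative first coordinate are those of edges. So $\gamma=\omega+e_\ell+e_{\ell'}$ for an edge $\{\ell,\ell'\}$, and $e_\ell+e_{\ell'}+\gamma'$ is the indicator vector of the triple. Recall that no edge contains a marker. If the triple has no marker, then $\gamma'$ is not the exponent of any $\mu_k$. It is nonzero, so it is a basis vector, and (c) follows. If the triple contains the marker $k$, then $\gamma'$ is $e_k$ or $e_i+e_k-e_r$. Each choice determines the edge, and (d) follows.
\end{proof}

\begin{lemma}\label{lem:equiv}
The basic system is solvable if and only if the unknowns in $\Phi$ and $\Psi$ can be chosen so that all coefficients in Lemma~\ref{lem:coeff} are constant and $\deg(\xi y_r)=1$. If the basic system has a solution in constants, then such a choice exists in which the coefficients of $\Phi$ have degree at most one and those of $\Psi$ are constant.
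\end{lemma}

\begin{proof}
\emph{From $\Phi$ and $\Psi$ to a solution.} By (a), every $y_i$ is constant, and so $\deg\xi=1$. By (b), $y_{i-1}\ne0$ implies $y_i\neq0$. As $y_0=1$, all the $y_i$ are nonzero. The case $i=1$ of (b) also gives $\deg\eta_1=1$.

We make two normalizations. Let $\theta:\Z^{r+1}\to\R\setminus\{0\}$ be the homomorphism to the multiplicative group with $\theta(e_i)=1/y_i$ and $\theta(e_*)=1$. Replacing each $z^\gamma$ by $\theta(\gamma)z^\gamma$ multiplies each coefficient of $\Phi$, $\Psi$, and $\Phi\Psi$ by a nonzero real number, and fixes the constant terms of $\Phi$ and $\Psi$. We may therefore assume that $y_i=1$ for all $i$. After an invertible affine substitution of $\sigma$, we may also assume that $\eta_1=\sigma$.

Give each edge $\{i,j\}$ the value $x_{ij}^\flat$. By (c), the value changes sign four times between the two labeled edges joined by a wire. Edges with the same label thus have the same value. Assign this value to the corresponding unknown, and assign $0$ to any unknown that labels no edge. Then $v_0=\sigma^\flat=1$. Applying (c) to the triangles shows that every constraint $u+v+w=0$ holds.

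Now let $(i,j,k)$ be the gadget of $M(p,q,w)$. The first expression in (d) is constant, so $\mu_k=-x_{i,r-1}^\flat=-q$. The second is constant too, so~\eqref{eq:flat} gives
$$w=x_{ij}^\flat=(x_{rj}\,q)^\flat=pq+x_{rj}(0)\,q^\flat.$$
Hence $M(p,q,w)$ holds.

\emph{From a solution to $\Phi$ and $\Psi$.} Set $\xi=-\sigma$, and set $y_i=1$ and $\eta_i=\sigma$ for all $i$. Give each edge labeled $v$ the coefficient $\sigma v$, which agrees with $\eta_1=\sigma$. Give the three edges of a wire for $v$ the coefficients $-\sigma v$, $\sigma v$, $-\sigma v$. Finally, for each gadget $(i,j,k)$, write $w=pq+cq^\flat$, set $\mu_k=-q$, and add the constant $c$ to $x_{rj}$. The edge $\{r,j\}$ belongs to no other gadget.

We have $\deg(\xi y_r)=1$, and the expressions in (a), (b), and (c) are constant. The two expressions in (d) equal $0$ and
$$-(\sigma p+c)q+\sigma w=-c\,q(0).$$
The assertion about degrees is clear from these formulas.
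\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:encode}]
Let $\mathcal E$ be the set of all sums of an exponent of $\Phi$ and an exponent of $\Psi$. It contains the exponents of both factors and all the targets. Let $L:=|\mathcal E|^2$ and $W:=2rL$. We define a homomorphism $\varphi:\Z^{r+1}\to\Z$ by choosing, one after another, integers
$$\varphi(e_i)\in[\,W+(i-1)L,\ W+iL\,)\quad(1\le i\le r),\qquad \varphi(e_*)\in[\,3W,\ 3W+L\,).$$
We require that $\varphi$ vanish on no nonzero difference of elements of $\mathcal E$. There are fewer than $L$ such differences. Each excludes at most one value, at the step corresponding to its last nonzero coordinate. Thus a choice that is injective on $\mathcal E$ can be found in polynomial time.

We have $W\le\varphi(e_1)<\cdots<\varphi(e_r)<3W/2$ and $\varphi(e_*)\ge3W$. Note that the exponent of an edge $\{i,j\}$ is $e_*-e_1-(e_{r-1}+e_r-e_i-e_j)$, and that $\varphi$ maps the expression in parentheses into $[0,W)$. It follows that every nonzero exponent of $\Phi$ or $\Psi$ has image greater than $W/2\ge3$. It also follows that the largest images are $\varphi(e_*)$ for $\Phi$ and $\varphi(e_r)$ for $\Psi$.

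Let $X$ and $Y$ be the images of the nonzero exponents of $\Phi$ and $\Psi$, and let $T$ be the image of the targets. Then $n=\varphi(e_*+e_r)$, which is polynomially bounded. Neither $0$ nor $e_*+e_r$ is a target, so $T\subseteq\{3,\ldots,n-1\}$. Since $\varphi$ is injective on $\mathcal E$, the substitution $z^\gamma\mapsto z^{\varphi(\gamma)}$ turns $\Phi\Psi$ into the product~\eqref{eq:product} without merging any terms. In particular, $\pi_n=\xi y_r$, and the $\pi_k$ with $k\in T$ are the coefficients in Lemma~\ref{lem:coeff}. The result now follows from Lemma~\ref{lem:equiv}.
\end{proof}

It remains to assemble the reductions.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:degree}]
Given $Q$, apply in turn item~2 of Prop.~\ref{prop:basic}, Prop.~\ref{prop:encode}, and Prop.~\ref{prop:hess}. The resulting digraph $G_Q\in\mathcal D$ is structurally exact if and only if $Q$ has an integer zero. By Section~\ref{ssec:decision}, the halting problem reduces to structural exactness within $\mathcal D$.

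Next, start with an arithmetic system and use item~1 of Prop.~\ref{prop:basic} instead. We obtain a digraph in $\mathcal D$ in polynomial time. If the system has a real solution, the digraph admits an exact pair of degree one. Otherwise, it admits no exact pair of any degree. This proves $\exists\R$-hardness for every $d\ge1$.

For membership in $\exists\R$, take as real unknowns the coefficients of the entries of $b$, of $A,A^2,\ldots,A^n$, of $C(A,b)$, and of a polynomial inverse of $C(A,b)$. By Cramer's rule, all these entries have degree at most $dn^2$. Compliance, the defining matrix identities, and~\eqref{eq:trace} amount to polynomially many equations of degree at most two and one inequation. By Prop.~\ref{prop:criterion}, they are solvable if and only if there is a compliant exact pair of degree at most $d$.

This test is effective, uniformly in $d$. Running it for $d=1,2,\ldots$ shows that the structurally exact single-input digraphs form a recursively enumerable set. This gives the equivalence with the halting problem. Finally, if a computable bound $\delta$ existed, the single test with $d=\delta(n)$ would decide structural exactness within $\mathcal D$, which is impossible.
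\end{proof}

\begin{remark}
The implication from exactness to solvability in Prop.~\ref{prop:hess} uses only E2, which does not involve $b$. The equivalence in Theorem~\ref{thm:main} therefore persists if the control-node is joined to every state-node. On the other hand, two control-nodes, one for each cycle, always suffice by item~2 of Theorem~\ref{thm:graph}. Thus, even when $B$ is unconstrained, no algorithm can tell from the pattern of $A$ whether an exact pair needs one input or two.
\end{remark}

\section{Conclusions and Outlooks}\label{sec:concl}

A Hamiltonian decomposition lets an accessible pattern approximate every continuous profile. We have shown that it is undecidable whether the pattern also admits a polynomial pair that reaches every polynomial profile exactly, already for one input and two cycles. The source of this difficulty is cancellation among cycle weights of unbounded degree. For a single input, requiring nonnegative coefficients leaves the Hamiltonian cycle problem, and bounding the degree leaves the existential theory of the reals.

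Several questions remain open. Our digraphs have no self-arcs and are not symmetric, and we do not know whether structural exactness is decidable when every state-node has a self-arc, or when $H$ is symmetric. We have not characterized the multi-input patterns that admit exact pairs with nonnegative coefficients. Finally, one could consider continuous pairs whose span contains all polynomial profiles along with other profiles. Our reduction does not cover that larger class.

\section*{Appendix}

Here we restate exactness in terms of uniform approximation on $\Sigma$. For a single-input polynomial pair $(A,b)$ and a profile $x$, let
$$\epsilon_k(x):=\min\big\{\|x-x'\|_{\mathrm L^\infty}\mid x'\in\mathcal R_k(A,b)\big\}$$
be the least error attainable in $k$ steps.

\begin{theorem}\label{thm:rate}
A single-input polynomial pair is exact if and only if $\epsilon_k(x)^{1/k}\to0$ for every $x\in\R[\sigma]^n$. Consequently, it is undecidable whether a digraph in $\mathcal D$ admits a polynomial pair that approximates every polynomial profile faster than geometrically.
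\end{theorem}

\begin{proof}
For an exact pair, $\epsilon_k(x)=0$ for all large $k$. The last assertion follows from the first and Theorem~\ref{thm:main}. It remains to show that the rate condition implies exactness.

Assume the rate condition. Since constant profiles can be approximated, $\Delta:=\det C(A,b)$ has no zero in $\Sigma$. Let $\Lambda:=\bigcup_{\sigma\in\Sigma}\eig(A(\sigma))$. For $q\in\R[\lambda]$, we have $q(A)\,C(A,b)=C(A,q(A)b)$. Hence there is a constant $c$, independent of $q$, such that
\begin{equation}\label{eq:spec}
\max_{\Lambda}|q|\le\max_{\sigma\in\Sigma}\|q(A(\sigma))\|\le c\,\|q(A)b\|_{\mathrm L^\infty}.
\end{equation}

The polynomial $\chi(\lambda,\sigma):=\det(\lambda I-A(\sigma))$ depends on $\sigma$. Otherwise, $\mathcal R(A,b)$ would be finite-dimensional and could not approximate all polynomial profiles. The eigenvalues can be listed as continuous functions on $\Sigma$~\cite[Sec.~II.5.2]{kato}, so the compact set $\Lambda$ contains a continuum with more than one point. Thus $\Lambda$ has positive logarithmic capacity. By the Bernstein--Walsh inequality~\cite[Thm.~5.5.7]{ransford}, for each disk $D\subset\mathbb C$ there is a constant $c_D\geq1$ such that $\sup_D|q|\le c_D^{\deg q}\max_\Lambda|q|$ for all nonzero polynomials $q$.

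Fix $x\in\R[\sigma]^n$, and choose $p_k\in\R[\lambda]$ of degree less than $k$ with $\|x-p_k(A)b\|_{\mathrm L^\infty}=\epsilon_k(x)$. By~\eqref{eq:spec},
$$\sup_D|p_{k+1}-p_k|\le 2c\,c_D^{\,k}\,\epsilon_k(x).$$
The right-hand side is summable. So $p_k$ converges locally uniformly to an entire function $F_x$ with real Taylor coefficients, and $F_x(A)b=x$ on $\Sigma$. We show that $F_x$ is a polynomial.

First, let $F:=F_{\sigma b}$. Since $C(A,b)$ is invertible on $\Sigma$, we have $F(A(\sigma))=\sigma I$. Thus $F(\lambda)=\sigma$ whenever $\sigma\in\Sigma$ and $\lambda\in\eig(A(\sigma))$. It follows that $\chi(\lambda,F(\lambda))=0$ on $\Lambda$, and hence on $\mathbb C$. An entire algebraic function has polynomial growth, so $F$ is a polynomial.

For a general $x$, Cramer's rule gives $g\in\R[\sigma,\lambda]$ with $\Delta(\sigma)x=g(\sigma,A)b$. Therefore $\Delta(\sigma)F_x(A)=g(\sigma,A)$ on $\Sigma$. Passing to eigenvalues, we obtain
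$$\Delta(F(\lambda))\,F_x(\lambda)=g(F(\lambda),\lambda)$$
on $\Lambda$, and hence on $\mathbb C$. The polynomial $\Delta\circ F$ is nonzero, since it has no zero in $\Lambda$. So $F_x$ is both rational and entire, i.e., a polynomial. Therefore $x\in\mathcal R(A,b)$.
\end{proof}

\end{document}
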